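\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\FDP{\mathrm{FDP}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bmu{\boldsymbol{\mu}}
\def\calH{\mathcal{H}}
\def\calD{\mathcal{D}}
\def\calE{\mathcal{E}}
\def\calF{\mathcal{F}}
\def\RR{\mathbb{R}}

\title{Berry--Esseen and Moderate Deviation Bounds for the False Discovery Proportion of Dependent $t$-Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{MJ} derived the asymptotic mean and variance of the false discovery proportion (FDP) for weakly dependent $t$-tests. We study its distribution, for two-sided tests on normal data at a fixed threshold. Our bounds hold for every sample size $n\ge2$ and every correlation matrix, singular or not. The standardized number of false discoveries is shown to be normal up to a Kolmogorov error of order $\epsilon\log^5(e/\epsilon)$, where $\epsilon$ is the ratio of the largest eigenvalue to the Frobenius norm of the correlation matrix of the true nulls. An analogous bound holds for FDP, with an extra factor that is bounded unless the fluctuations of false and true discoveries cancel. The order in $\epsilon$ is optimal apart from the logarithm, and the approximation also has small relative error in the moderate tails. When some eigenvalues dominate, we show that under weak dependence FDP is approximately a principal factor term plus an independent normal variable. Under additional conditions on the signals and correlations, this gives a necessary and sufficient condition for asymptotic normality.
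\end{abstract}

\section{Introduction}

Large-scale multiple testing is usually assessed through the false discovery rate \citep{BH}, which is the expectation of the false discovery proportion (FDP). An investigator, however, obtains only one realization of FDP. When the tests are correlated, that realization can be far from its mean \citep{Owen,Efron,SL}.

\citet{FHG} described the effect of strong dependence by a principal factor approximation, and \citet{FH} extended it to unknown covariance. Under weak dependence, FDP has the same limit as under independence. \citet{MYJ} showed that its variance can nevertheless be very different, and \citet{MJ} extended this finding to $t$-tests, where each statistic has its own random denominator. Both papers recommend reporting the variance together with the mean. Turning these two numbers into an accurate exceedance probability requires the distribution of FDP.

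Limiting distributions are available for particular dependence structures. \citet{GW} treated independent tests. \citet{DR} treated one-sided $z$-tests whose squared correlations contribute negligibly, a condition that excludes even a fixed tridiagonal correlation pattern. \citet{KO} proved a conditional central limit theorem in a factor model. As for rates, the bounds of \citet{NPP} and \citet{Pham} allow indicator functions but concern stationary sequences and fields, while the second order Poincar\'e inequality of \citet{Chatterjee} allows any covariance but requires smooth functions.

In this article, we bound the error of the normal approximation to FDP for normal data with an arbitrary correlation matrix, at a fixed threshold. The bound depends only on the largest eigenvalue, the Frobenius norm and the variance studied by \citet{MJ}. It is uniform in the sample size, has the optimal order up to a logarithm when that variance is not degenerate, and extends to moderate deviations. We then give an exponential tail bound and describe what replaces the normal law when a few eigenvalues dominate. The proofs are in the Appendix.

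\section{Existing Results}\label{sec-existing}

Let $\mathbf X_1,\ldots,\mathbf X_n$ be i.i.d.\ $N_p(\bmu,\bSigma)$, with $n\ge2$ and positive marginal variances. The hypothesis $\mu_j=0$ is tested by $T_j=\sqrt n\bar X_j/\hat\sigma_j$. By scale invariance, we take $\bSigma=(\sigma_{jk})$ to be a correlation matrix. Fix $t\in(0,1)$, and let $t_j=1(|T_j|>c_*\sqrt{n-1})$ be the two-sided test of level $t$. Its power is written $E(t_j)=\xi(\theta_j)$, where $\theta_j=\sqrt n\mu_j$. Note that $\xi(\theta)\ge\xi(0)=t$.

Let $\calH_0$ and $\calH_1$ index the true and false null hypotheses, with sizes $p_0$ and $p_1$. Define
\[
V=\sum_{j\in\calH_0}t_j,\qquad R=\sum_{j=1}^pt_j,\qquad \FDP=\frac{V}{\max(R,1)},
\]
and
\[
\gamma=\frac{E(V)}{E(R)},\qquad W=V-\gamma R,\qquad \omega^2=\Var(W).
\]
The tests are called weakly dependent if $p^{-2}\sum_{j,k}|\sigma_{jk}|=O(p^{-a})$ for some $a>0$. Under weak dependence and further conditions, Theorem 2 of \citet{MJ} states that $\FDP=\gamma+W/E(R)$, up to a remainder that is $o\{\omega/E(R)\}$ in $L^2$. We therefore study, for $\omega>0$,
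\[
\FDP^*=\frac{E(R)}{\omega}\,(\FDP-\gamma).
\]
Our proofs do not use that theorem.

Let $\lambda=\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\bSigma$, and put
\[
\Lambda^2=\sum_{j,k}\sigma_{jk}^2,\qquad K^2=\omega^2+\Lambda^2.
\]
We write $\lambda_0$ and $\Lambda_0$ for the largest eigenvalue and the Frobenius norm of the submatrix indexed by $\calH_0$. We always have $\max(\lambda,\sqrt p)\le\Lambda\le\sqrt{\lambda p}$, and weak dependence implies $\lambda=o(p)$.

\section{Distribution of FDP for Dependent $t$-Tests}

\subsection{Theoretical results}

The following theorem is our main result. Here $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm-main}
For each $t\in(0,1)$ there are constants $c_t,C_t>0$ such that the following holds for all $n\ge2$, $p$, $\bmu$ and $\bSigma$. If $\omega>0$, put
\[
\calE=\frac{\lambda K^2}{\omega^3},\qquad \ell=\log\frac{eK}{\lambda}.
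\]
Then
\begin{equation}\label{BE}
\sup_x|P(\FDP^*\le x)-\Phi(x)|\le C_t\,\calE\,\ell^5,
\end{equation}
and, for every $x$ with $\calE(\ell+x^2)^5\le c_t$,
\begin{equation}\label{MD}
|P(\FDP^*\le x)-\Phi(x)|\le C_t\,\calE\,(\ell+x^2)^5e^{-x^2/2}.
\end{equation}
Whenever $p_0\ge1$, both bounds also hold for $(V-p_0t)/\sqrt{\Var(V)}$ in place of $\FDP^*$, with $\calE=\lambda_0/\Lambda_0$ and $\ell=\log(e\Lambda_0/\lambda_0)$.
\end{theorem}

No ordering of the tests, decay of correlations, lower eigenvalue bound or relation between $n$ and $p$ is assumed. The factor $K^2/\omega^2$ in $\calE$ is large only when $\omega\ll\Lambda$, that is, when the fluctuations of $V$ and $\gamma R$ nearly cancel on the scale $\Lambda$. One way to exclude this is to require, for some $\delta>0$, that
\begin{equation}\label{cond}
\gamma\le1-\delta,\qquad \Lambda_0\ge\delta\Lambda,\qquad \xi''(\theta_j)\le0\ \text{ for all }j\in\calH_1.
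\end{equation}
The last requirement places the alternatives on the concave part of the power curve. The second and third requirements play the roles of Conditions (5) and (4) in \citet{MJ}.

\begin{corollary}\label{cor-normal}
Fix $t$ and $\delta$, and assume \eqref{cond}. Then $\omega\ge c\Lambda$, and \eqref{BE} and \eqref{MD} hold with $\calE=\lambda/\omega$ and $\ell=\log(e+\omega/\lambda)$. All constants depend only on $t$ and $\delta$. In particular, if $\lambda=o(\omega)$, then $\FDP^*$ is asymptotically standard normal, and
\[
\frac{P(\FDP^*>x)}{1-\Phi(x)}\to1\quad\text{uniformly for }0\le x\le o\{(\omega/\lambda)^{1/11}\}.
\]
If $\lambda$ is bounded, the left side of \eqref{BE} is $O(p^{-1/2}\log^5p)$.
\end{corollary}

\subsection{Dominant eigenvalues}

When $\lambda$ is comparable to $K$, the normal approximation can fail. Deviations on the scale $K$ still have exponential tails.

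\begin{theorem}\label{thm-tail}
For all $t\in(0,1)$, $n\ge2$, $\bmu$, $\bSigma$ and $x>0$,
\begin{align*}
P\{|V-p_0t|>15\Lambda_0\sqrt{tx}+23\lambda_0x\}&\le2e^{-x}\qquad(p_0\ge1),\\
P\{E(R)\,|\FDP-\gamma|>14K\sqrt x+46\lambda x\}&\le3e^{-x}.
\end{align*}
\end{theorem}

To describe the distribution itself, let $\calF_k$ be generated by the first $k$ standardized population principal components of the errors $\mathbf X_i-\bmu$, $i=1,\ldots,n$. Put $\omega_k^2=E\{\Var(W\mid\calF_k)\}$.

\begin{theorem}\label{thm-factor}
For all $n\ge2$, $\bmu$, $\bSigma$ and $0\le k<p$, there is a standard normal variable $N$ on an extension of the probability space, independent of $\calF_k$, such that
\[
\big\|E(R)(\FDP-\gamma)-E(W\mid\calF_k)-\omega_kN\big\|_2\le C_tK\Big\{\Big(\frac{\lambda_1\lambda_{k+1}}{K^2}\Big)^{1/10}+\Big(\frac\lambda p\Big)^{1/2}\Big\}.
\]
The first term in braces is at most $(k+1)^{-1/20}$.
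\end{theorem}

The term $E(W\mid\calF_k)$ is the analogue of the principal factor approximation of \citet{FHG}. Under weak dependence and \eqref{cond}, adding one independent normal variable to it recovers the law of $\FDP^*$ to any given accuracy for large $p$. The number of factors needed does not depend on $n$, $p$ or $\bSigma$. This leads to a converse of Corollary \ref{cor-normal}.

\begin{corollary}\label{cor-iff}
Fix $t$ and $\delta$, and let $p\to\infty$, with $n\ge2$ varying arbitrarily. Assume \eqref{cond} and
\begin{equation}\label{cond2}
\lambda=o(p),\qquad\lambda_0\ge\delta\lambda,\qquad\sum_{j\ne k}\sigma_{jk}^4=o(\Lambda^2).
\end{equation}
Then $\FDP^*$ converges in distribution to $N(0,1)$ if and only if $\lambda=o(\omega)$.
\end{corollary}

Given \eqref{cond}, the last part of \eqref{cond2} is Condition (6) of \citet{MJ}.

\section{Examples}

\subsection{The order of the bound}

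Let the true nulls form $m$ independent blocks, each consisting of $\lambda$ identical variables. Add $p_1=p_0$ alternatives, independent of each other and of the nulls, and so strong that all are rejected with probability at least $1/2$. Then $\omega$, $K$ and $\Lambda_0$ are of order $\lambda\sqrt m$, so both versions of $\calE$ are of order $m^{-1/2}$. Since $V/\lambda$ is binomial, both $V$ and FDP have an atom of mass at least $c_tm^{-1/2}$. Hence \eqref{BE} is attained up to the factor $\ell^5$, for every block size and every number of blocks.

\subsection{Weak dependence does not imply normality}

Let $p_0=p_1$, let the true nulls have common correlation $p^{-1/2}$, and let the alternatives be independent of each other and of the nulls. Fix $n$ and a common signal $\theta$ with $\xi''(\theta)\le0$. All the conditions of \citet[Theorem 2]{MJ} hold, as do \eqref{cond} and \eqref{cond2}. However, $\lambda$ and $\omega$ are both of order $\sqrt p$. By Corollary \ref{cor-iff}, $\FDP^*$ does not converge to $N(0,1)$.

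\subsection{The shape of the test matters}\label{sec-cos}

Theorem \ref{thm-main} does not extend to arbitrary bounded functions of Gaussian variables. Take independent standard normals $\zeta_0,\ldots,\zeta_m$, and consider the $2m$ variables $Z_j^\pm=\sqrt{1-1/m}\,\zeta_j\pm\zeta_0/\sqrt m$. Their correlation matrix has $\lambda=2$. Yet
\[
m^{-1/2}\sum_{j,\pm}\cos(\sqrt mZ_j^\pm)=2\cos(\zeta_0)\,m^{-1/2}\sum_{j=1}^m\cos(\sqrt{m-1}\,\zeta_j)
\]
converges to a nondegenerate scale mixture of normal laws. The proof must therefore use the geometry of the rejection region.

\section{Discussion}

For normal data and a fixed threshold, the variance of \citet{MJ} yields accurate exceedance probabilities when it is not degenerate and $\lambda$ is small compared with $\omega$. Under weak dependence with dominant eigenvalues, the departure from normality is carried by the leading factors. The proofs apply equally to two-sided $z$-tests and pooled two-sample $t$-tests.

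Several questions remain. We do not know whether the logarithm in \eqref{BE} can be removed, and we do not claim that the exponents $1/11$ and $1/10$ are optimal. The constants in Theorems \ref{thm-main} and \ref{thm-factor} depend on $t$, so these theorems do not cover vanishing or data-dependent thresholds. Finally, $\FDP^*$ is standardized by population quantities, whose estimation is a separate problem.

\appendix

\section{Notation and Review of Technical Results}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. Let $a_j$ be the $j$th column of $\bSigma^{1/2}$, let $G$ be a $p\times n$ standard Gaussian matrix, and put $Z_j=G^Ta_j\in\RR^n$. After an orthogonal transformation of the sample, we may assume that
\begin{equation}\label{rep}
t_j=1\{|z+\theta_j|>c_*|y|\},\qquad (z,y)=Z_j\in\RR\times\RR^{n-1}.
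\end{equation}
Then $\calF_k=\sigma(\Pi G)$, where $\Pi$ projects onto the first $k$ eigenvectors of $\bSigma$. Since $|y|$ increases stochastically with $n$, we have $c_*\le\cot(\pi t/2)$, the value for $n=2$.

Put $d_j=\sum_k\sigma_{jk}^2$, so that $1\le d_j\le\lambda$ and $\sum_jd_j=\Lambda^2$. For tensors $b_j$ and $p\times n$ matrices $x$,
\begin{equation}\label{frame}
\Big|\sum_ja_j\otimes b_j\Big|^2\le\lambda\sum_j|b_j|^2,\quad
\sum_j|x^Ta_j|^2\le\lambda|x|^2,\quad
\sum_{j,k}\sigma_{jk}^2|b_j||b_k|\le\sum_jd_j|b_j|^2.
\end{equation}
We denote the gradient in $G$ by $D$, so that $Df(Z_j)=a_j\otimes\nabla f(Z_j)$. The following known results are used.

\begin{itemize}
\item[(G1)] Let $E_1,\ldots,E_p$ be closed subspaces of a separable Gaussian Hilbert space. Suppose that $E(\sum\eta_j)^2\le r\sum E\eta_j^2$ for all $\eta_j\in E_j$, where $r\ge1$. Then $E\prod Y_j\le\prod\|Y_j\|_r$ for nonnegative $\sigma(E_j)$-measurable $Y_j$. This is Theorem 1 of \citet{CDP} in finite dimensions, and the general case follows by martingale convergence and Fatou's lemma. For functions of $Z_1,\ldots,Z_p$, one can take $r=\lambda$.

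\item[(G2)] If $Y$ is a $b$-Lipschitz function of a standard Gaussian vector or white noise, then $\log Ee^{aY^2}\le aE(Y^2)/(1-2ab^2)$ for $0\le a<1/(2b^2)$ \citep{AMS,BG}.

\item[(G3)] If $Y(G)$ is vector-valued and $\|DY\|_{\rm op}\le b$, then $\|Y\|_q\le|EY|+\|DY\|_2+Cb\sqrt q$ for $q\ge2$. This combines the Gaussian Poincar\'e and concentration inequalities.

\item[(G4)] Let $G_s=e^{-s}G+\sqrt{1-e^{-2s}}\,G'$, with $G'$ an independent copy of $G$. Put $P_sF=E\{F(G_s)\mid G\}$ and $\rho(s)=\sqrt{e^{2s}-1}$. This Ornstein--Uhlenbeck semigroup multiplies Hermite components of degree $m$ by $e^{-ms}$, and it acts on $f(Z_j)$ as the corresponding semigroup on $\RR^n$. We have $DP_s=e^{-s}P_sD$ and $D^mP_sF=\rho(s)^{-m}E\{F(G_s)H_m(G')\mid G\}$, where $H_m$ is the Hermite tensor. Moreover,
\begin{align}
\Cov(F,F')&=2\int_0^\infty E\langle DP_sF,DP_sF'\rangle\,ds,\label{covid}\\
P_s(FF')&=P_sF\,P_sF'+2\int_0^sP_{s-\tau}\langle DP_\tau F,DP_\tau F'\rangle\,d\tau.\label{prodid}
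\end{align}
The first identity holds for square integrable functions. We use the second for smooth functions with bounded derivatives \citep[see][]{BGL}.
\end{itemize}

\section{Lemmas}

In this section, $f_j:\RR^n\to[-1,1]$ are measurable and
\[
W=\sum_j\{f_j(Z_j)-Ef_j(Z_j)\},\qquad\omega^2=\Var(W),\qquad K^2=\omega^2+\Lambda^2.
\]
The linear Hermite component of $W$ has coefficient $\beta=E(WG)=\sum_ja_j\otimes\alpha_j$, where $\alpha_j=E\{f_j(Z_j)Z_j\}$. Thus $|\beta|\le\omega$ and $|\alpha_j|\le1$. No constant below depends on $n$.

The first lemma is an inequality of Hanson--Wright type that needs no smoothness. For smooth functions, such inequalities are due to \citet{AW}. The resolvent decomposition in the proof is familiar from renormalization arguments \citep{BBD}.

\begin{lemma}\label{lem-bern}
Let $\calD=\sum_jd_j\Var\{f_j(Z_j)\}$. Then $\omega^2\le|\beta|^2+\calD$, and for $x>0$ and $q\ge2$,
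\begin{gather}
P\big\{|W|>\sqrt{32(\omega^2+6\calD)x}+23\lambda x\big\}\le2e^{-x},\label{tail}\\
\|W\|_q\le C\{\sqrt q\,(|\beta|+\calD^{1/2})+q\lambda\},\label{mom}
\end{gather}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $f_{j,m}$ be the Hermite component of $f_j$ of degree $m$. The covariance of $f_j(Z_j)$ and $f_k(Z_k)$ is $\sum_{m\ge1}\sigma_{jk}^m\langle f_{j,m},f_{k,m}\rangle$. The terms with $m=1$ sum to $|\beta|^2$, and the others sum to at most $\calD$ by \eqref{frame}. The remaining claims follow from Chernoff's bound once we show that
\begin{equation}\label{mgf}
\log Ee^{bW}\le8b^2(\omega^2+6\calD)\qquad\text{for }|b|\le1/(23\lambda).
\end{equation}

\emph{Step 1: a martingale that reveals the large eigenvalues first.} Let $A_\tau=\bSigma(\tau I+\bSigma)^{-1}$. Then
\[
\int_0^\infty A_\tau^2\,d\tau=\bSigma,\qquad\|A_\tau\|_{\rm op}\le1,\qquad\int_0^\infty\|A_\tau\|_{\rm op}^2\,d\tau=\lambda.
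\]
Let $Z_j(\tau)$ be the $j$th row of $\int_\tau^\infty A_u\,dB_u$, where $B$ is a $p\times n$ Brownian motion. We may take $Z_j=Z_j(0)$. Information is revealed as $\tau$ decreases from $\infty$ to $0$. The variance of each coordinate of $Z_j$ that remains at $\tau$ is
\[
r_j(\tau)=\int_0^\tau(A_u^2)_{jj}\,du=\tau a_j^T(\tau I+\bSigma)^{-1}a_j\ge\frac{\tau}{\tau+d_j},
\]
by Jensen's inequality and $a_j^T\bSigma a_j=d_j$. The function $r_j$ is concave and increases from $0$ to $1$. Define $\tau_j$ by $r_j(\tau_j)=1/4$. Since $r_j(d_j)\ge1/2$, concavity gives
\begin{equation}\label{speed}
r_j'(\tau)\ge1/(4d_j)\qquad\text{for }\tau\le\tau_j.
\end{equation}

Let $g_j(\tau)$ be the gradient of $x\mapsto Ef_j(x+\sqrt{r_j(\tau)}\,\zeta)$ at $Z_j(\tau)$, where $\zeta\sim N_n(0,I)$. Let $g(\tau)$ be the matrix with these rows. By It\^o's formula, $W$ is the terminal value of a continuous martingale with quadratic variation $Q=\int_0^\infty|A_\tau g(\tau)|^2d\tau$, and $EQ=\omega^2$. Define $Q_1$ by keeping only the rows with $\tau\le\tau_j$, and $Q_2$ by keeping the other rows. Then $Q\le2Q_1+2Q_2$ and $Q_2\le2Q+2Q_1$. Put $a=8b^2\le1/(64\lambda^2)$.

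\emph{Step 2: the term $Q_1$.} By \eqref{speed},
\[
Q_1\le4\sum_jd_jI_j,\qquad I_j=\int_0^{\tau_j}|g_j(\tau)|^2r_j'(\tau)\,d\tau.
\]
Here $I_j$ is part of the quadratic variation of the martingale of conditional expectations of $f_j(Z_j)$. Hence $EI_j\le\Var\{f_j(Z_j)\}$, and so $EQ_1\le4\calD$. The conditional expectation of the remaining quadratic variation is always at most $1$, so successive conditioning gives $EI_j^m\le m!\,EI_j$. Therefore $\log Ee^{uI_j}\le2uEI_j$ for $0\le u\le1/2$.

The variable $I_j$ is a function of $Z_j(\tau_j)$ and the increments of $Z_j(\cdot)$ on $(0,\tau_j)$. An element of their closed linear span has the form $\eta_j=\int\langle k_j(\tau),dZ_j(\tau)\rangle$, where $k_j$ equals a constant vector $\bar k_j$ on $(\tau_j,\infty)$. By \eqref{speed},
\[
E\eta_j^2\ge\frac34|\bar k_j|^2+\frac1{4\lambda}\int_0^{\tau_j}|k_j|^2,\qquad\text{whereas}\qquad
E\Big(\sum_j\eta_j\Big)^2\le\sum_j\Big(\lambda|\bar k_j|^2+\int_0^{\tau_j}|k_j|^2\Big).
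\]
So (G1) applies with $r=4\lambda$, and
\[
\log Ee^{aQ_1}\le\frac1{4\lambda}\sum_j\log Ee^{16\lambda ad_jI_j}\le8a\calD.
\]

\emph{Step 3: the term $Q_2$.} For $\tau>\tau_j$, the vector $g_j(\tau)$ is a Lipschitz function of $Z_j(\tau)$ with constant $E|\zeta_1^2-1|/r_j(\tau)\le4$. A shift of the white noise of unit $L^2$ norm moves the matrix with rows $Z_j(\tau)$ by at most $\sqrt\lambda$, for every $\tau$. It therefore changes $Q_2^{1/2}$ by at most $4\lambda$. By (G2),
\[
\log Ee^{aQ_2}\le2aEQ_2\le a(4\omega^2+16\calD).
\]

Finally, $Ee^{2bW-2b^2Q}\le1$. Two applications of the Cauchy--Schwarz inequality give $Ee^{bW}\le(Ee^{2b^2Q})^{1/2}\le(Ee^{aQ_1}Ee^{aQ_2})^{1/4}$, which proves \eqref{mgf}.
\end{proof}

Section \ref{sec-cos} shows that normal approximation needs some regularity. For $f:\RR^n\to[-1,1]$, put $\chi_s=\{P_s(f^2)-(P_sf)^2\}^{1/2}\le1$. We call $f$ \emph{$L$-regular} if
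\[
\int_{\RR}\chi_s(z,y)\,dz\le L\rho(s)\qquad\text{for all }s>0\text{ and }y\in\RR^{n-1}.
\]
In the rest of this section, $C$ and $c$ depend only on $L$.

\begin{lemma}\label{lem-reg}
The function in \eqref{rep} is $L$-regular with $L$ depending only on $t$. Every $L$-regular $f$ satisfies, for $s>0$, $0\le r\le1$ and $m=1,2,3$,
\[
|\nabla^mP_sf|\le\frac{C\chi_s}{\rho(s)^m},\qquad
P_r\chi_s\le\frac{C\rho(s)}{\sqrt{r+s}},\qquad
\|f-P_sf\|_2^2\le E\chi_s^2\le C\rho(s).
\]
\end{lemma}

\begin{proof}
For $f=1\{z+\theta>c_*|y|\}$, we have $P_sf(z,y)=P(Y<z)$, where
\[
Y=c_*|y+\rho(s)y'|-\rho(s)z'-e^s\theta
\]
and $(z',y')$ is standard normal. This is a Lipschitz function of $(z',y')$ with constant $b=\rho(s)\sqrt{1+c_*^2}$. Gaussian concentration gives $\chi_s(z,y)\le\exp\{-(z-EY)^2/(4b^2)\}$, whose integral in $z$ is $2\sqrt\pi b$. The lower rejection region is treated in the same way, and $\chi_s$ is subadditive in $f$. This proves the first claim.

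The derivative bound follows from (G4) and Bessel's inequality. Bounding the normal density in the $z$ direction gives $P_r\chi_s\le C\rho(s)/\sqrt r$ and $E\chi_s\le C\rho(s)$. For $r\le s$, use instead $\chi_s\le1\le\rho(s)/\sqrt{r+s}$. Lastly, $E\chi_s^2=\sum_m(1-e^{-2ms})\|f_m\|_2^2$ in terms of Hermite components, and $(1-e^{-ms})^2\le1-e^{-2ms}$.
\end{proof}

From now on, all $f_j$ are $L$-regular, with associated functions $\chi_{j,s}$, and $\omega>0$. Put $\epsilon=\lambda/K$ and $\kappa=K/\omega$. Fix parameters $q$ and $\eta$ with
\[
q\ge\max\{4,\log(e/\epsilon)\},\qquad\sqrt q\,\epsilon\le\eta\le1.
\]
In particular, $\eta\ge\epsilon\ge e^{-q}$. We smooth each summand, more strongly when it is aligned with the linear component of $W$:
\[
m_j=|\beta^Ta_j|,\qquad h_j=\eta^4+(m_j/K)^4\le2,\qquad U=\sum_j\{P_{h_j}f_j(Z_j)-Ef_j(Z_j)\}.
\]
Write $\tilde\beta=E(UG)$, and $\bar s=s+\eta^4$ for any $s\ge0$.

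\begin{lemma}\label{lem-smooth}
We have $|\beta-\tilde\beta|\le\|W-U\|_2\le CK\eta$. Moreover, for $0<s\le1$,
\[
\|W-U\|_q\le C\sqrt q\,K\eta,\qquad\|U(G)-U(G_s)\|_q\le C\sqrt q\,K\bar s^{1/4}.
\]
\end{lemma}

\begin{proof}
By \eqref{frame}, $\sum_jm_j^2\le\lambda K^2$. Since
\[
\beta-\tilde\beta=(1-e^{-\eta^4})\beta+e^{-\eta^4}\sum_j\{1-e^{-(m_j/K)^4}\}\,a_j\otimes\alpha_j,
\]
we get $|\beta-\tilde\beta|\le K\eta+\lambda\le2K\eta$. By Lemma \ref{lem-reg}, the quantity $\calD$ for the sum $W-U$ is at most
\[
C\sum_jd_j\sqrt{h_j}\le C(\Lambda^2\eta^2+\lambda^2)\le CK^2\eta^2.
\]
Lemma \ref{lem-bern}, applied to $(W-U)/2$, gives the bounds on $W-U$, because $q\lambda\le\sqrt q\,K\eta$.

The difference $U(G)-U(G_s)$ is a sum of the same type in $(G,G')$, with $2n$ in place of $n$. Its linear component has variance $2(1-e^{-s})|\tilde\beta|^2\le CK^2s$. By Hermite expansion, its $j$th summand has variance at most $2E\chi_{j,s}^2\le C\sqrt s$. Apply \eqref{mom} again.
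\end{proof}

Following \citet{NP} and \citet{Chatterjee}, define
\[
v=DU,\qquad u=\int_0^\infty DP_rU\,dr,\qquad\Gamma=\langle v,u\rangle.
\]
These functions are smooth and bounded, with bounded derivatives. Gaussian integration by parts gives $E\{Ug(U)\}=E\{\Gamma g'(U)\}$ for Lipschitz $g$. The usual next step bounds $\Var(\Gamma)$, but this variance is too large when $\eta$ is small. We instead estimate $\Gamma$ at each scale separately.

\begin{lemma}\label{lem-key}
For $0<s\le1$, $\|DP_s\Gamma\|_q\le Cq^2\lambda K\,\bar s^{-3/4}$.
\end{lemma}

\begin{proof}
For $0\le\tau\le s$, we have $P_\tau v=\sum_ja_j\otimes v_{j,\tau}(Z_j)$ and $P_\tau u=\sum_ja_j\otimes u_{j,\tau}(Z_j)$, where
\[
v_{j,\tau}=e^\tau\nabla P_{\tau+h_j}f_j,\qquad u_{j,\tau}=e^\tau\int_{\tau+h_j}^\infty\nabla P_rf_j\,dr.
\]
Functions with index $j$ are always evaluated at $Z_j$. Since $\int_{\eta^4}^\infty\rho(r)^{-2}dr\le Cq$, Lemma \ref{lem-reg} gives
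\begin{equation}\label{first}
|\nabla v_{j,\tau}|\le\frac{C\chi_{j,\tau+h_j}}{\tau+h_j}\le\frac C{\bar\tau},\qquad|\nabla u_{j,\tau}|\le Cq.
\end{equation}
It also gives $P_{s-\tau}\chi_{j,r}\le C\rho(r)\bar s^{-1/2}$ for $r\ge\tau+h_j$, and hence
\begin{equation}\label{second}
P_{s-\tau}|\nabla^2v_{j,\tau}|\le C\bar\tau^{-1}\bar s^{-1/2},\qquad P_{s-\tau}|\nabla^2u_{j,\tau}|\le Cq\,\bar s^{-1/2}.
\end{equation}
By \eqref{prodid},
\[
P_s\Gamma=\langle P_sv,P_su\rangle+2\int_0^sP_{s-\tau}\Theta_\tau\,d\tau,\qquad
\Theta_\tau=\sum_{j,k}\sigma_{jk}^2\langle\nabla v_{j,\tau},\nabla u_{k,\tau}\rangle.
\]
Put $Y_j=(P_su)^Ta_j=\sum_k\sigma_{jk}u_{k,s}$. Then $DP_s\Gamma=\mathcal I_1+\mathcal I_2+\mathcal I_3$, where
\[
\mathcal I_1=2\int_0^sDP_{s-\tau}\Theta_\tau\,d\tau,\quad
\mathcal I_2=\sum_ja_j\otimes(\nabla u_{j,s})(P_sv)^Ta_j,\quad
\mathcal I_3=\sum_ja_j\otimes(\nabla v_{j,s})Y_j.
\]

\emph{The term $\mathcal I_1$.} By \eqref{first}, $D\Theta_\tau=\sum_ja_j\otimes\vartheta_j$ with
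\[
|\vartheta_j|\le Cd_j\big(q|\nabla^2v_{j,\tau}|+\bar\tau^{-1}|\nabla^2u_{j,\tau}|\big).
\]
By \eqref{second}, $|P_{s-\tau}\vartheta_j|\le Cqd_j\bar\tau^{-1}\bar s^{-1/2}$. We now use \eqref{frame}, $\sum_jd_j^2\le\lambda\Lambda^2$ and $\int_0^1d\tau/\bar\tau\le Cq$. They give the pointwise bound $|\mathcal I_1|\le Cq^2\lambda\Lambda\,\bar s^{-1/2}$.

\emph{The term $\mathcal I_2$.} By \eqref{frame} and \eqref{first}, $|\mathcal I_2|\le Cq\lambda|P_sv|$. We have $|EP_sv|=|\tilde\beta|\le CK$, and
\[
E|DP_sv|^2\le\sum_jd_jE|\nabla v_{j,s}|^2\le C\Lambda^2\bar s^{-3/2},\qquad
\|DP_sv\|_{\rm op}\le\frac{C\lambda}{\bar s}\le CK\bar s^{-3/4}.
\]
The last step uses $\bar s^{1/4}\ge\epsilon$. By (G3), $\|\mathcal I_2\|_q\le Cq^{3/2}\lambda K\bar s^{-3/4}$.

\emph{The term $\mathcal I_3$.} We have $EY_j=\tilde\beta^Ta_j$, and $|DY_j|^2\le Cq^2\lambda d_j$ by \eqref{frame} and \eqref{first}. Put $y_j^2=|\tilde\beta^Ta_j|^2+\lambda d_j$ and $S_j=|Y_j|^2/y_j^2$. Then (G3) gives $\|S_j\|_q\le Cq^3$. By \eqref{frame}, Lemma \ref{lem-smooth} and the choice of $h_j$,
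\[
\sum_jy_j^2\le C\lambda K^2,\qquad y_j^2\le C(m_j^2+K^2\eta^2)\le CK^2\sqrt{h_j}.
\]
Let $\bar c_j=y_j^2/(s+h_j)^2$ and $c_j=\bar c_j\chi_{j,s+h_j}^2\le\bar c_j$, so that $|\mathcal I_3|^2\le C\lambda\sum_jc_jS_j$. With $\mathcal B=\lambda K^2\bar s^{-3/2}$, the last display and Lemma \ref{lem-reg} imply
\[
\sum_jEc_j\le C\mathcal B,\qquad b:=\lambda\max_j\bar c_j\le C\mathcal B,\qquad\sum_j\bar c_j\le C\eta^{-2}\mathcal B\le Ce^{2q}\mathcal B.
\]
By (G1), $\log E\exp(\sum_jc_j/b)\le2\sum_jEc_j/b$, and therefore $\|\sum_jc_j\|_q\le Cq\mathcal B$. H\"older's inequality gives $\sum_jc_jS_j\le(\sum_jc_j)^{1-1/q}(\sum_j\bar c_jS_j^q)^{1/q}$. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_jc_jS_j\Big\|_{q/2}\le(Cq\mathcal B)^{1-1/q}\,(Ce^{2q}\mathcal B)^{1/q}\,Cq^3\le Cq^4\mathcal B.
\]
Thus $\|\mathcal I_3\|_q\le Cq^2\lambda K\bar s^{-3/4}$, which completes the proof.
\end{proof}

We measure normality by the weighted distance
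\[
\Delta_q(X)=\sup_x\frac{|P(X\le x)-\Phi(x)|}{\psi(x)},\qquad\psi(x)=\exp\{-\min(x^2/2,\,q)\}.
\]
This distance is finite, and $\psi(x')\le C\psi(x)$ whenever $|x-x'|\le q^{-1/2}$.

\begin{lemma}\label{lem-pert}
Let $e^{-q}\le a\le1/(4q)$. If $|X'-X|\le a(\sqrt q+|X|)$ outside an event of probability at most $2e^{-2q}$, then $\Delta_q(X')\le C\{\Delta_q(X)+a\sqrt q\}$.
\end{lemma}

\begin{proof}
Let $|x|\le2\sqrt q$. Outside the exceptional event, $X\le x-4a\sqrt q$ implies $X'\le x$, and $X>x+4a\sqrt q$ implies $X'>x$. Since $4a\sqrt q\le q^{-1/2}$ and $e^{-2q}\le a\psi(x)$, the required bound holds at $x$. For $|x|>2\sqrt q$, it follows from the bound at $\pm2\sqrt q$, monotonicity and $\Phi(-2\sqrt q)\le e^{-2q}$.
\end{proof}

\begin{lemma}\label{lem-clt}
If $q\ge\log(e/\epsilon)$ and $q^5\epsilon\kappa^3\le c$, then $\Delta_q(W/\omega)\le Cq^5\epsilon\kappa^3$.
\end{lemma}

\begin{proof}
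Take $\eta=Aq^{7/2}\epsilon\kappa^2$. The constant $A\ge1$ is chosen in Step 3, and until then $C$ does not depend on it. We take $c$ small in terms of $A$, so that $q\ge4$ and $q\kappa\eta$ is as small as needed. By Lemma \ref{lem-smooth}, $\tilde\omega=\|U\|_2$ satisfies $|\tilde\omega/\omega-1|\le C\kappa\eta\le1/2$. Put $X=U/\tilde\omega$ and $\Delta=\Delta_q(X)$.

\emph{Step 1: Stein's equation.} Let $g_x$ be the bounded solution of $g_x'(w)-wg_x(w)=1(w\le x)-\Phi(x)$. Since $E\Gamma=\tilde\omega^2$,
\[
P(X\le x)-\Phi(x)=-\tilde\omega^{-2}\,\Cov\{\Gamma,\,1(X\le x)+Xg_x(X)\}.
\]
The function $wg_x(w)$ is increasing and bounded by $1$ in absolute value \citep[Lemma 2.3]{CGS}. Up to a constant, it is therefore a mixture of indicators of half-lines. For $\zeta\sim N(0,1)$, integration by parts and Stein's equation give
\[
\int e^{-w^2/2}\,d\{wg_x(w)\}=\sqrt{2\pi}\,E\{\zeta^2g_x(\zeta)\}=-\frac{\sqrt{2\pi}}3E\{\zeta^31(\zeta\le x)\}=\frac{x^2+2}3e^{-x^2/2}.
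\]
Hence $\int\psi(w)\,d\{wg_x(w)\}\le Cq\psi(x)$, and
\begin{equation}\label{stein}
\Delta\le\frac{Cq}{\omega^2}\sup_x\frac{|\Cov(\Gamma,\Psi_x)|}{\psi(x)},\qquad\Psi_x=1(X\le x).
\end{equation}

\emph{Step 2: the indicator at scale $s$.} Let $\pi_s=P\{\Psi_x(G)\ne\Psi_x(G_s)\}$. For every $s$,
\begin{equation}\label{crude}
\pi_s\le2\min\{P(X\le x),P(X>x)\}\le2(1+\Delta)\psi(x).
\end{equation}
Let $s\le1$. By Lemma \ref{lem-smooth} and Markov's inequality, $|X(G)-X(G_s)|\le\delta_s:=C\sqrt q\,\kappa\bar s^{1/4}$ outside an event of probability $e^{-2q}$. Hence $\pi_s\le P(|X-x|\le\delta_s)+e^{-2q}$. We use this bound when $\delta_s\le q^{-1/2}$, and \eqref{crude} otherwise. Since $\delta_s\psi(x)\ge e^{-2q}$, we obtain
\[
\pi_s\le\bar\pi_s:=C\psi(x)\{\Delta+\delta_s+1(\delta_s>q^{-1/2})\}.
\]
For $s>1$, let $\bar\pi_s$ be the right side of \eqref{crude}. In both cases $\bar\pi_s\ge e^{-2q}$. By (G4),
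\[
DP_s\Psi_x=\rho(s)^{-1}E\big[\{\Psi_x(G_s)-\Psi_x(G)\}G'\mid G\big].
\]
Apply H\"older's inequality conditionally on $G$, in each unit direction. This gives
\begin{equation}\label{dual}
\|DP_s\Psi_x\|_{q/(q-1)}\le\sqrt q\,\rho(s)^{-1}\pi_s^{1-1/q}\le C\sqrt q\,\rho(s)^{-1}\bar\pi_s.
\end{equation}

\emph{Step 3: summation over scales.} We have
\[
\int_0^1\frac{ds}{\bar s^{3/4}s^{1/2}}\le\frac C\eta,\qquad
\int_0^1\frac{\delta_s\,ds}{\bar s^{3/4}s^{1/2}}\le Cq^{3/2}\kappa,\qquad
\int_0^1\frac{1(\delta_s>q^{-1/2})\,ds}{\bar s^{3/4}s^{1/2}}\le Cq\kappa.
\]
For $s>1$, $\|DP_s\Gamma\|_q\le\|DP_1\Gamma\|_q$ and $1/\rho(s)$ is integrable. Combining \eqref{covid}, Lemma \ref{lem-key} and \eqref{dual},
\[
|\Cov(\Gamma,\Psi_x)|\le Cq^{5/2}\lambda K\,(q^{3/2}\kappa+\Delta/\eta)\,\psi(x).
\]
Since $\lambda K/\omega^2=\epsilon\kappa^2$, \eqref{stein} becomes $\Delta\le Cq^5\epsilon\kappa^3+C\Delta/A$. Choosing $A\ge2C$ yields $\Delta\le2Cq^5\epsilon\kappa^3$.

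Finally, Lemma \ref{lem-smooth} shows that $|W/\omega-X|\le C\kappa\eta(\sqrt q+|X|)$ outside an event of probability $e^{-2q}$. Lemma \ref{lem-pert} with $a=C\kappa\eta$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm-main} and Corollary \ref{cor-normal}}

We return to $W=\sum_jw_jt_j$, where $w_j=1-\gamma$ on $\calH_0$ and $w_j=-\gamma$ on $\calH_1$. This sum has mean zero, and its summands are regular by Lemma \ref{lem-reg}. Note that $\calE=\epsilon\kappa^3$ and that
\begin{equation}\label{exact}
R\,(\FDP-\gamma)=W,
\end{equation}
also when $R=0$. By (G1) and Hoeffding's lemma, both $W$ and $R-E(R)$ have log moment generating function at most $b^2\lambda p/8$ at $b$. Consequently,
\begin{equation}\label{Rconc}
K^2\le2\lambda p,\qquad P\{|R-E(R)|>\sqrt{\lambda pq}\}\le2e^{-2q}\quad(q>0).
\end{equation}

Let $q\ge\ell$ and $q^5\calE\le c_t$. Since $E(R)\ge tp$ and $\sqrt{\lambda/p}\le\sqrt2\,\epsilon$, \eqref{exact} and \eqref{Rconc} show that
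\[
|\FDP^*-W/\omega|\le C_t\sqrt q\,\epsilon\,|W/\omega|
\]
outside an event of probability $2e^{-2q}$. Lemmas \ref{lem-pert} and \ref{lem-clt} give $\Delta_q(\FDP^*)\le C_tq^5\calE$. Taking $q=\ell+x^2$ proves \eqref{MD}. Taking $q=\ell$ proves \eqref{BE}, which is trivial when $\ell^5\calE>c_t$.

Next we bound the variances from below. Let $G^{(1)}$ be the first column of $G$. In the notation of \eqref{rep}, $E\{t_j(z^2-1)\}=\xi''(\theta_j)$. Thus the quadratic Hermite component of $W$ in $G^{(1)}$ is $\frac12(G^{(1)T}MG^{(1)}-\mathrm{tr}\,M)$, where
\begin{equation}\label{M}
M=\sum_jb_ja_ja_j^T,\qquad b_j=w_j\xi''(\theta_j).
\end{equation}
It follows that $\omega^2\ge\frac12\sum_{j,k}b_jb_k\sigma_{jk}^2$. With $\phi=\Phi'$, we have $\xi''(0)=2E\{c_*|y|\phi(c_*|y|)\}$. This is positive for each $n$ and has a positive limit as $n\to\infty$, so $\xi''(0)\ge c_t$.

The same calculation for $V$ gives $\Var(V)\ge c_t\Lambda_0^2$. The null tests are even functions, so $V$ has no linear component, and Lemma \ref{lem-bern} gives $\Var(V)\le t\Lambda_0^2$. Lemma \ref{lem-clt}, applied to the true nulls alone, now proves the assertion about $V$.

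Under \eqref{cond}, all $b_j$ are nonnegative, and $b_j\ge c_t\delta$ on $\calH_0$. Hence $\omega\ge c_t\delta^2\Lambda$ and $K\le C\omega$. The remaining claims of Corollary \ref{cor-normal} follow from Theorem \ref{thm-main}, the bounds $p\le K^2\le2\lambda p$, and $e^{-x^2/2}\le C(1+x)\{1-\Phi(x)\}$ for $x\ge0$. \qed

\section{Proof of Theorem \ref{thm-tail}}

For $V$, we have $\Var(V)\le\calD\le t\Lambda_0^2$, and \eqref{tail} gives the first bound. For $W$, we have $\calD\le\Lambda^2/4$. So $|W|\le7K\sqrt x+23\lambda x$ outside an event of probability $2e^{-x}$. By (G1),
\[
Ee^{-R/(2\lambda)}\le\exp\{-(1-e^{-1/2})E(R)/\lambda\},
\]
which implies $P\{R\le E(R)/2\}\le\exp\{-E(R)/(8\lambda)\}$. If $E(R)\ge8\lambda x$, the second bound follows from \eqref{exact}. Otherwise it is trivial, because $|\FDP-\gamma|\le1$. \qed

\section{Proof of Theorem \ref{thm-factor} and Corollary \ref{cor-iff}}

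By \eqref{exact}, Theorem \ref{thm-tail} and \eqref{Rconc},
\[
\|E(R)(\FDP-\gamma)-W\|_2\le\|\FDP-\gamma\|_4\,\|R-E(R)\|_4\le C_tK\sqrt{\lambda/p}.
\]
It remains to approximate $W$, for which we use the martingale coupling of \citet{EMZ}. Put $\epsilon_k=\sqrt{\lambda_1\lambda_{k+1}}/K$. Since $\lambda_{k+1}\le\Lambda/\sqrt{k+1}$, we have $\epsilon_k\le(k+1)^{-1/4}$. If $\epsilon_k=0$, then $W$ is $\calF_k$-measurable and there is nothing to prove.

Otherwise, let $h=\epsilon_k^{4/5}$ and $W_h=P_hW$. By Lemmas \ref{lem-bern} and \ref{lem-reg}, $\|W-W_h\|_2\le C_tKh^{1/4}$. If $x$ and $x'$ are $p\times n$ matrices with $\Pi x'=0$, then
\begin{equation}\label{hess}
|D^2W_h[x,x']|\le\frac{C_t}h\sum_j|x^Ta_j|\,|x'^Ta_j|\le\frac{C_tK\epsilon_k}h\,|x|\,|x'|.
\end{equation}
Write $G=\Pi G+B_1$, where $B$ is a standard Brownian motion in the space $\{x:\Pi x=0\}$, independent of $\Pi G$. By It\^o's formula,
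\[
W_h-E(W_h\mid\calF_k)=\int_0^1\langle H_r,dB_r\rangle,\qquad H_r=E\{(I-\Pi)DW_h\mid\Pi G+B_r\}.
\]
By \eqref{hess} and the Poincar\'e inequality, $\Var(|H_r|)\le(C_tK\epsilon_k/h)^2$.

Define $\tilde B_r=\int_0^r\langle H_s/|H_s|,dB_s\rangle$, using a fixed unit direction where $H_s=0$. By L\'evy's theorem, $\tilde B$ is a Brownian motion independent of $\calF_k$. So $N'=\int_0^1E|H_r|\,d\tilde B_r$ is normal and independent of $\calF_k$. The It\^o isometry gives
\[
\|W-E(W\mid\calF_k)-N'\|_2\le C_tK(h^{1/4}+\epsilon_k/h)=2C_tK\epsilon_k^{1/5}.
\]
Changing the standard deviation of $N'$ to $\omega_k$ at most doubles this error. This proves Theorem \ref{thm-factor}.

We turn to Corollary \ref{cor-iff}. Sufficiency is contained in Corollary \ref{cor-normal}. For necessity, suppose that $\lambda/\omega$ is bounded away from zero along a subsequence. Then $\lambda$, $\Lambda$, $K$ and $\omega$ are of the same order along it, and they tend to infinity.

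Fix $k$. The Hermite components of $E(W\mid\calF_k)$ of degree at least three have total $L^2$ norm at most $\sum_j|\Pi a_j|^3$. We claim that this is $o(\Lambda)$. For a unit vector $e$ and a fixed $\nu>0$, let $J=\{j:|e^Ta_j|>\nu\}$. By \eqref{cond2},
\[
\nu^8|J|^2\le\Big|\sum_{j\in J}a_j^{\otimes4}\Big|^2=\sum_{j,l\in J}\sigma_{jl}^4\le|J|+o(\Lambda^2).
\]
So $|J|=o(\Lambda)$ uniformly in $e$. Also $\sum_j|e^Ta_j|^3\le|J|+\nu\lambda$. Applying this to the first $k$ eigenvectors and letting $\nu\to0$ proves the claim. It remains true if $k\to\infty$ sufficiently slowly, which we now assume.

The matrix $M$ in \eqref{M} is positive semidefinite, and $\|M\|_{\rm op}\ge c_t\delta\lambda_0\ge c_t\delta^2\lambda$. As in \eqref{hess}, $\|M-\Pi M\Pi\|_{\rm op}\le2K\epsilon_k=o(\omega)$. Let $e$ be a leading unit eigenvector of $\Pi M\Pi$, and put $\zeta=e^TG^{(1)}$. Since \eqref{rep} is even in $y$, the quadratic component of $W$ contains no product of $G^{(1)}$ with another column of $G$. Theorem \ref{thm-factor} therefore gives
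\[
\FDP^*=\alpha_p\zeta+\alpha_p'(\zeta^2-1)+Y_p+o_{L^2}(1).
\]
Here $Y_p$ is centered and independent of $\zeta$, all terms have bounded variance, and $\alpha_p'=\|\Pi M\Pi\|_{\rm op}/(2\omega)$ is bounded away from zero.

Along a further subsequence, $\FDP^*$ converges to a sum of two independent variables, one of which is $\alpha\zeta+\alpha'(\zeta^2-1)$ with $\alpha'>0$. This variable is nonconstant and bounded below, so it is not normal. By Cram\'er's decomposition theorem, the limit is not normal. \qed

\end{document}
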